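# Charged CUSUM Charts and Time-Averaged Control of the False Discovery Rate under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-restarting cumulative sum (CUSUM) charts can be combined with the Benjamini–Hochberg procedure to decide which of $N$ streams are out of control. The usual guarantee assumes independent streams, and the standard correction for dependence divides the level by about $\log N$. We propose instead to charge a chart a fixed fraction of the current threshold whenever it signals. With $p$-values $e^{-S}$, uncorrected thresholds and any level $q$ below a limit set by the in-control distribution, the false discovery rate (FDR) averaged over time is at most $q$. The streams may be arbitrarily dependent, and both their dependence and their states may react to past signals.

For non-degenerate likelihood ratio charts with finite variance, small $q$ and no upper boundary, the mean delay exceeds the time needed to reach the uncorrected threshold by at most a constant. Its leading term is optimal up to a factor $1-q$, even for independent streams. An example shows that neither the charge nor the averaging can be dropped in general. For normal streams with any constant correlation matrix, the uncharged charts have FDR at most $\{1+o(1)\}q\log(1/q)$ at every time as $q\to0$, uniformly in $N$.

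## 1 Introduction

The CUSUM chart of Page (1954) accumulates the loglikelihood ratios $Z_1,Z_2,\dots$ of a stream of observations. With an upper boundary $h\in(0,\infty]$ it is
$$S_t=\min\{\max(S_{t-1}+Z_t,0),h\},\qquad S_0=0. \tag{1}$$
Gandy and Lau (2013) run one such chart for each of $N$ streams and never restart it. At every time they apply the procedure of Benjamini and Hochberg (1995) to the $p$-values of the charts. They call a signal false if the stream has been in control since its chart was last at 0, and prove that the FDR is controlled at each time. Their streams are independent, and the out-of-control periods do not respond to the data.

Neither assumption is safe in the motivating application, the surveillance of hospitals (Spiegelhalter et al., 2012). Hospitals share epidemics and compete for staff. Signals are issued so that someone acts on them, and the action may alter both the states of the streams and their dependence.

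In this paper we drop both assumptions and keep the Benjamini–Hochberg thresholds. At a single time, arbitrary dependence can inflate the FDR by a factor of order $\log N$ (Benjamini and Yekutieli, 2001; Guo and Rao, 2008). In monitoring, however, the same evidence is used at many times, and a chart can be made to pay for each use. We subtract a fixed fraction of the threshold from $e^{S_t}$ at every signal.

For sufficiently small $q$, Theorem 1 bounds the sum of the FDRs over the first $m$ periods by $qm$. Over any $m$ consecutive periods the bound is $q\{m+O(h)\}$. With $h$ of order $\log N$, the factor $\log N$ therefore becomes an additive term. Theorem 2 shows that the charge adds only a constant to the delay, provided it is smaller than the out-of-control drift and $h$ is large enough. Theorems 3 and 4 describe what happens without the charge.

Earlier methods that allow arbitrary dependence either raise the thresholds or bound a weaker error measure. The Benjamini–Yekutieli correction adds about $\log\log N$ to the threshold for $S_t$, and the shape functions of Blanchard and Roquain (2008) redistribute this cost. Lee, Chen and Li (2025) and Dandapanthula and Ramdas (2026) control the FDR at time $t$ with e-values; their basic rule adds $\log t$ to the threshold. With constant thresholds, Dandapanthula and Ramdas bound the FDR at a single stopping time $\tau$ by $qE(\tau)$. We obtain that bound for the sum of all false discovery proportions up to $\tau$.

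Several ingredients of our approach are known. Paying for decisions from a replenished budget goes back to alpha-investing (Foster and Stine, 2008), and we price signals as in the e-BH procedure (Wang and Ramdas, 2022). For one in-control stream our criterion is the count-rate criterion of Ramdas (2026). Vovk (2026) considers long-run averages of false discovery proportions over a sequence of studies, each analysed at its own guaranteed level. Tavyrikov, Goeman and de Heide (2025) and the preprint arXiv:2612.26661 study running maxima of martingales in a common filtration. A CUSUM chart is a maximum in reversed time, where feedback destroys the martingale property.

Our contributions are a chart that needs no correction for dependence, matching bounds on its delay up to a factor $1-q$, and an account of when the charge is needed.

## 2 Non-Restarting CUSUM Charts with a Charge

Let $(\mathcal F_t)$ be a filtration to which the increments $Z_{i,t}\in[-\infty,\infty)$ $(i=1,\dots,N)$ are adapted. It may contain unobserved variables. Whether stream $i$ is in control at time $t$ is determined by $\mathcal F_{t-1}$.

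Let $F^*$ be a known distribution with
$$\int e^z\,dF^*(z)=1,\qquad I=\int ze^z\,dF^*(z)\in(0,\infty).$$
Our only assumption on the streams is that, whenever stream $i$ is in control at time $t$,
$$\operatorname{pr}(Z_{i,t}>z\mid\mathcal F_{t-1})\le 1-F^*(z)\quad\text{for all }z. \tag{2}$$
Nothing is assumed about joint distributions or out-of-control observations.

Let $S_t^*$ be the chart (1) with independent increments from $F^*$. It is at most the maximum of the partial sums taken backwards from $t$. Ville's inequality therefore gives
$$\operatorname{pr}(S_t^*\ge s)\le e^{-s}. \tag{3}$$
We use $e^{-S}$ as the $p$-value of a chart with value $S$. This is a conservative version of the exact $p$-value used by Gandy and Lau (2013).

Suppose a chart signals because $e^S$ has reached a threshold $x\ge1/q$. A *charged* chart then continues from $\log(e^S-rx)$, where $r\in(0,1-q]$ is a constant. The new value is non-negative, and the chart falls by at most
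$$d=-\log(1-r).$$

To choose $r$, define $dF^1(z)=e^z\,dF^*(z)$. For a likelihood ratio chart, $F^1$ is the out-of-control distribution of the increments, and its mean is $I$. Let $W_n$ be a random walk with increments from $F^1$, write $u^+=\max(u,0)$, and set
$$\kappa=\exp\Big\{-\sum_{n\ge1}n^{-1}E\big(e^{-W_n^+}\big)\Big\}. \tag{4}$$
This constant is familiar from renewal theory (Siegmund, 1985). We require
$$0<r\le1-q,\qquad r-qd\ge\kappa. \tag{5}$$

Appendix 1 shows that $0<\kappa\le1-e^{-I}$, with strict inequality unless $F^1$ is degenerate. Thus (5) can be met for all sufficiently small $q$. If $F^1$ is non-degenerate, it can be met with $d<I$, so that an out-of-control chart drifts upwards even while it is charged. None of these conditions involves $N$.

For example, let $F^*$ be $N(-1/2,1)$, so that $F^1$ is $N(1/2,1)$. Then $E(e^{-W_n^+})=2\Phi(-n^{1/2}/2)$, where $\Phi$ is the standard normal distribution function, and $\kappa\approx0.280$. For $q=0.05$ the choice $r=0.3$ satisfies (5), with $d\approx0.357<I=0.5$.

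## 3 False Discovery Rate

### 3.1 Algorithm

Write $S_{i,t}$ for the chart of stream $i$ before the charge at time $t$, and $\bar S_{i,t}$ for its value afterwards. Both start at 0.

**Algorithm 1** (Charged charts at level $q$). At each time $t=1,2,\dots$:

1. Compute $S_{i,t}=\min\{\max(\bar S_{i,t-1}+Z_{i,t},0),h\}$ for every $i$.
2. Let $R_t$ be the largest $k\ge1$ such that at least $k$ streams have $\exp(S_{i,t})\ge N/(qk)$. If there is none, set $R_t=0$.
3. If $R_t\ge1$, signal the $R_t$ streams with $\exp(S_{i,t})\ge x_t$, where $x_t=N/(qR_t)$.
4. Set $\bar S_{i,t}=\log\{\exp(S_{i,t})-rx_t\}$ for the signalled streams, and $\bar S_{i,t}=S_{i,t}$ for the others.

Steps 2 and 3 are the Benjamini–Hochberg procedure at level $q$. We call the version with $r=0$ the *uncharged algorithm*. The two versions of a chart agree until it is first charged. In particular, the two algorithms give their first signal at the same time.

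### 3.2 Null Hypothesis: In Control Since Visiting 0

Following Gandy and Lau (2013), define
$$H_{i,t}=\{\text{for some }\nu\in\{0,\dots,t\},\ S_{i,\nu}=0\text{ and stream }i\text{ is in control at all times in }(\nu,t]\}.$$
Let $V_t$ be the number of streams signalled at time $t$ for which $H_{i,t}$ holds. Put $Q_t=V_t/\max(R_t,1)$, so that the FDR at time $t$ is $E(Q_t)$.

**Theorem 1.** *Suppose that (2) and (5) hold. Then Algorithm 1 has the following properties.*

*(i) For every stopping time $\tau$, including every fixed time,*
$$E\Big(\sum_{t=1}^{\tau}Q_t\Big)\le qE(\tau).$$

*(ii) For all integers $a\ge0$ and $m\ge1$,*
$$\frac1m\sum_{t=a+1}^{a+m}E(Q_t)\le q\Big(1+\frac{h}{\kappa m}\Big).$$

*(iii) If $h<\infty$, then $\limsup_{T\to\infty}T^{-1}\sum_{t=1}^TQ_t\le q$ almost surely.*

The proof is in Appendix 1. A charged chart never exceeds the uncharged chart computed from the same data, so it is at 0 whenever the uncharged chart is. The theorem therefore covers both of Gandy and Lau's definitions of a false discovery.

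If $E(Q_t)$ converges to a steady-state value, part (i) shows that this value is at most $q$. Part (ii) shows that a long quiet period cannot be followed by a long run of high FDRs. Part (iii) concerns the proportions actually realized.

### 3.3 Detection Delay

A non-restarting chart should keep signalling while its stream is out of control. We therefore count all *missed periods*, meaning pairs $(i,t)$ for which stream $i$ is out of control at time $t$ and is not signalled. This count includes any gaps after the first signal.

**Theorem 2.** *(i) Let $G$ be a distribution with mean $\mu>d$ and finite variance, and let $h\ge\log(2N/q)$. Consider $k$ streams and fixed times $\nu_i\le T$ such that $Z_{i,t}$ has conditional distribution $G$ given $\mathcal F_{t-1}$ for $\nu_i<t\le T$. Whatever the dependence, and whatever the other streams do, the expected number of these periods missed by Algorithm 1 is at most*
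$$k\Big(\frac1\mu\log\frac N{qk}+C\Big)+2\operatorname{pr}\Big(Y'>h-\log\frac{2N}q\Big)\sum_i(T-\nu_i). \tag{6}$$
*Here $C$ depends only on $G$ and $r$, and $Y'$ is the all-time maximum of a random walk with increments $d-Z$, $Z\sim G$. If $h=\infty$, the last term is absent and $T=\infty$ is allowed.*

*(ii) Suppose that $F^1$ has finite variance. Consider the models with independent increments in which each stream changes at most once, at a fixed time, from $F^*$ to $F^1$. Call a signal false if its stream has not yet changed. Take any procedure with $\limsup_T T^{-1}\sum_{t\le T}E(Q_t)\le q$ in all these models. For every $k\le N$, there is such a model with $k$ changes in which its expected number of missed periods is at least*
$$k\Big(\frac{1-q}{I}\log\frac Nk-C\Big),$$
*where $C$ depends only on $F^*$.*

The proof is in Appendix 2. Up to a constant, $\mu^{-1}\log\{N/(qk)\}$ is the mean time an uncharged chart needs to climb from 0 to the threshold for $k$ signals. With $h=\infty$, the bound (6) has no term in $\log\log N$ or in the change times. For normal increments, the term due to a finite boundary decays exponentially in $h-\log(2N/q)$.

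Take $G=F^1$ and $h=\infty$, and suppose that (5) holds with $d<I$. As $N/k\to\infty$, the two bounds agree up to the factor $1-q$. Thus knowing that the streams are independent would reduce the leading term of the worst-case delay by at most that factor.

## 4 Examples

### 4.1 Coin-Tossing Streams

Let $F^*$ put mass $1/2$ on each of $\log2$ and $-\infty$. The uncharged chart then records the current run of heads. Take $N=2^n$, $q=2^{-a}$ and $h=\log(N/q)$, with positive integers $n$ and $a$. Now $e^{-S}$ is the exact $p$-value, so the uncharged algorithm is precisely that of Gandy and Lau (2013). Here $\kappa=1/2$, and $r=3/4$ satisfies (5) for $q\le1/8$.

**Theorem 3.** *For each of the following statements there is a model satisfying (2), with all streams always in control, in which the statement holds.*

*(i) The uncharged algorithm has $\liminf_T T^{-1}\sum_{t\le T}Q_t\ge n/(n+2/q)$ almost surely.*

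*(ii) Every procedure that gives a signal at the time of the uncharged algorithm's first signal has*
$$E(Q_{n+a+1})\ge(1-q)\{1-(1-q/2)^n\}.$$

The proof is in Appendix 3. By part (i), without the charge even the time-averaged FDR can tend to 1 as $N\to\infty$. The bound in part (ii) is of order $\min(1,q\log N)$. Hence no procedure that reacts this promptly can control the FDR at every time. Moreover, the term $h/\kappa$ in Theorem 1(ii) has the right order in $N$ when $m=1$.

### 4.2 Normal Streams with Constant Correlation

The models in Theorem 3 adapt their dependence to the charts. For a constant normal correlation structure, the uncharged algorithm satisfies a pointwise bound that is free of $N$.

**Theorem 4.** *Let $Z_{i,t}=\Delta(\varepsilon_{i,t}+\mu_{i,t})-\Delta^2/2$ with $\Delta>0$. Suppose that the vectors $\varepsilon_t$ are independent $N(0,\Sigma)$, where $\Sigma$ is any correlation matrix. Stream $i$ is in control when $\mu_{i,t}=0$, and the shifts may depend arbitrarily on the past. As $q\to0$, the uncharged algorithm satisfies*
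$$E(Q_t)\le\{1+o(1)\}\,q\log(1/q).$$
*If all streams are always in control, then $E(Q_t)\le\{1+o(1)\}q$. Both bounds are uniform in $N$, $\Sigma$, $\Delta$, $h$, $t$ and the shifts.*

The proof is in Appendix 4. Wei (2026) obtains dimension-free bounds for fixed-sample normal tests, for which Lei (2026) shows that the FDR is not bounded by any fixed multiple of $q$. Those results concern one linear statistic per hypothesis, whereas each chart maximizes over its own window. Our passage from the global null to the general case is the FDR-linking argument of Su (2018).

### 4.3 Unknown In-Control Distributions

Theorem 1 also applies when the baseline is unknown and drifts. Suppose that, given the past and any common shock, the raw observations $X_{i,t}$ are independent. Suppose also that the in-control observations share an unknown continuous distribution, and that the out-of-control observations are stochastically larger.

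Use past data to choose a reference set $A_{i,t}$ of streams other than $i$, for example those with the lowest charts. With independent uniform variables $\xi_{i,t}$, put
$$U_{i,t}=\frac{\#\{j\in A_{i,t}:X_{j,t}<X_{i,t}\}+\xi_{i,t}}{|A_{i,t}|+1},\qquad Z_{i,t}=\Delta\Phi^{-1}(U_{i,t})-\frac{\Delta^2}2 .$$
If stream $i$ and all its references are in control, then $U_{i,t}$ is conditionally uniform. Out-of-control references make it stochastically smaller. Hence (2) holds with $F^*$ equal to $N(-\Delta^2/2,\Delta^2)$, although no stream is known to be in control. Ranking makes the streams dependent and the choice of references introduces feedback, both of which Theorem 1 allows.

## 5 Discussion

The charge lies between restarting a chart and leaving it alone. It is large enough to stop in-control charts from signalling repeatedly on the same evidence. When $d<I$, it is also small enough for out-of-control charts to keep signalling.

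The guarantee is for averages over time, and Theorem 3 shows that this cannot be avoided in general. Like the guarantee of Gandy and Lau (2013), it does not count as false a signal from a recovered stream whose chart has yet to return to 0.

Theorem 4 is asymptotic in $q$, and its proof gives no useful numerical bound at conventional levels. We have not determined whether it extends to non-normal vectors that are independent and identically distributed over time.

## Appendix 1

### Proof of Theorem 1

Let $Y=\sup_{n\ge0}(-W_n)$. The process $e^{-W_n}$ is a supermartingale, so $\operatorname{pr}(e^Y\ge u)\le1/u$. Let $Z\sim F^1$ be independent of $Y$, and put $U=(Z-Y)^+$. Splitting off the first step of the walk shows that $(Y-Z)^+$ has the same distribution as $Y$.

We first show that
$$\kappa=E(1-e^{-U}). \tag{7}$$
For $0<s<1$, taking expectations in $e^{s(Y-Z)}+1=e^{s(Y-Z)^+}+e^{-sU}$ gives
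$$1-E(e^{-sU})=E(e^{sY})\{1-E(e^{-sZ})\}.$$
Spitzer's (1956) identity states that $\log E(e^{sY})=\sum_n n^{-1}E\{e^{s(-W_n)^+}-1\}$. Also $\log\{1-E(e^{-sZ})\}=-\sum_n n^{-1}E(e^{-sW_n})$. These two series add up to $-\sum_n n^{-1}E(e^{-sW_n^+})$, and letting $s\uparrow1$ gives (7).

Next, $E(U)=E(Z-Y)+E\{(Y-Z)^+\}=I$. Hence $\kappa>0$, and Jensen's inequality gives $\kappa\le1-e^{-I}$. Equality forces $Z-Y$, and so $Z$, to be constant.

Define
$$\psi(c)=E\{(c-e^Y)^+\}\qquad(c\ge0).$$
This function is non-decreasing, vanishes on $[0,1]$ and is at most $c-1$ for $c\ge1$. For $c\ge1$ we have $(c-v)^+=\{c-\max(1,v)\}^++(1-v)^+$. Changing measure from $F^*$ to $F^1$ and using (7), we obtain
$$\int\psi(ce^z)\,dF^*(z)=E\{(c-e^{Y-Z})^+\}=\psi(c)+\kappa. \tag{8}$$
If $c\ge x\ge1/q$, then (5) gives
$$\psi(c)-\psi(c-rx)\ge\int_{c-rx}^c(1-1/u)\,du\ge rx-d\ge(r-qd)x\ge\kappa x. \tag{9}$$

Let $\eta_{i,t}$ be the indicator of $H_{i,t}$, and set
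$$\Psi_t=N^{-1}\sum_i\eta_{i,t}\,\psi\{\exp(\bar S_{i,t})\}.$$
When $R_t\ge1$ we have $V_tx_t/N=Q_t/q$. So (9) yields
$$\Psi_t+\kappa Q_t/q\le N^{-1}\sum_i\eta_{i,t}\,\psi\{\exp(S_{i,t})\}, \tag{10}$$
which also holds when $R_t=0$.

If $\eta_{i,t}=1$ and $S_{i,t}>0$, then $\eta_{i,t-1}=1$ and stream $i$ is in control at time $t$. Since $\psi(1)=0$,
$$\eta_{i,t}\,\psi\{\exp(S_{i,t})\}\le\eta_{i,t-1}\,1(i\text{ in control at }t)\,\psi\{\exp(\bar S_{i,t-1}+Z_{i,t})\}.$$
By (2) and (8), the right side of (10) therefore has conditional expectation at most $\Psi_{t-1}+\kappa$ given $\mathcal F_{t-1}$. This step treats each stream separately, so their dependence plays no part. It follows that
$$M_t=\sum_{u=1}^t(Q_u-q)+q\Psi_t/\kappa$$
is a supermartingale with $M_0=0$.

Since $\Psi_t\ge0$, optional stopping at $\min(\tau,T)$ followed by monotone convergence proves (i). If $h<\infty$, then $M_t$ has bounded increments. The martingale strong law gives $\limsup M_T/T\le0$ almost surely, which proves (iii).

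For (ii), the observation following (10) also shows that
$$\eta_{i,t}S_{i,t}\le1(i\text{ in control at }t)\min\{(\eta_{i,t-1}S_{i,t-1}+Z_{i,t})^+,h\}.$$
By (2) and induction, $\eta_{i,t}S_{i,t}$ is stochastically no larger than $S_t^*$. This is an unconditional form of Gandy and Lau's comparison. By (3),
$$E(\Psi_a)\le E\{\exp(S_a^*)-1\}=\int_0^he^s\operatorname{pr}(S_a^*\ge s)\,ds\le h.$$
Now $E(M_{a+m})\le E(M_a)$ gives (ii). ∎

## Appendix 2

### Proof of Theorem 2

The constant $C$ may change from line to line. A random walk $\xi_n$ whose increments have mean $\mu>0$ and finite variance satisfies
$$b/\mu\le\sum_{n\ge0}\operatorname{pr}(\xi_n\le b)\le b/\mu+C\qquad(b\ge0). \tag{11}$$
Indeed, by Wald's identity and Lorden (1970), the first passage time above $b$ has mean between $b/\mu$ and $b/\mu+E(\xi_1^2)/\mu^2$. The mean number of later visits to $(-\infty,b]$ is at most $\sum_n\operatorname{pr}(\xi_n\le0)$, which is finite (Hsu and Robbins, 1947). Finite variance also implies $E(Y')<\infty$ (Kiefer and Wolfowitz, 1956).

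*Part (i).* Continue the $k$ streams beyond $T$ with increments from $G$. Let $\delta_{i,t}$ indicate a signal, and put $c=\log\{N/(qk)\}$. Let $\sigma_i$ be the first $t>\nu_i$ with $S_{i,t}\ge c$. At all times,
$$S_{i,t}\ge\min(S_{i,t-1}-d\delta_{i,t-1}+Z_{i,t},\,h). \tag{12}$$

We first count missed periods before $\sigma_i$. For $t>\nu_i$, assign $Z_{i,t}$ to a walk $\xi$ if $\delta_{i,t-1}=0$, and assign $Z_{i,t}-d$ to a walk $\xi'$ otherwise. Extend either walk by fresh increments if it is finite. The assignment is predictable, so $\xi$ and $\xi'$ are independent random walks. The variable $-\inf_n\xi'_n$ is distributed as $Y'$.

For $\nu_i<t<\sigma_i$, (12) gives $c>S_{i,t}\ge\xi_n+\inf_l\xi'_l$, where $n$ is the number of increments assigned to $\xi$ by time $t$. Different missed periods have different values of $n$. By (11), their expected number is at most $\{c+E(Y')\}/\mu+C$.

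To count the later missed periods, order the streams by $\sigma_i$, breaking ties by index. The position $j_i$ of stream $i$ is known at time $\sigma_i$. Put $\ell_i=\log(2k/j_i)$, and call stream $i$ *slow* at time $t\ge\sigma_i$ if $S_{i,t}<c+\ell_i$.

Suppose that exactly $m$ streams have $\sigma_i\le t$. Those which are not slow satisfy $\exp(S_{i,t})\ge2N/(qm)$. If there are at least $m/2$ of them, they are all signalled. Otherwise more than $m/2$ streams are slow. In either case, the number missed among these $m$ streams is at most twice the number of slow streams.

By (12), a stream that is slow at time $t$ satisfies
$$\sum_{v=\sigma_i+1}^t(Z_{i,v}-d)<\ell_i\qquad\text{or}\qquad\max_{\nu_i<u\le t}\sum_{v=u+1}^t(d-Z_{i,v})>h-\log\frac{2N}q.$$
Given $\mathcal F_{\sigma_i}$, the first event occurs at no more than $\ell_i/(\mu-d)+C$ times in expectation, by (11). Also
$$\sum_i\ell_i=k\log(2k)-\log k!\le k(1+\log2).$$
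For each fixed $t$, the second event has probability at most $\operatorname{pr}\{Y'>h-\log(2N/q)\}$. Summing gives (6).

*Part (ii).* We choose the changes one at a time. Suppose that $j-1$ have been fixed, and let $E_0$ refer to the model with no further change. Put $n=N-j+1$ and $b=\log(n/j)$. We show that some further change, at an arbitrarily late time, incurs at least $(1-q)b/I-C$ missed periods in expectation within a finite window. We may assume that $b\ge0$.

For an unchanged stream $i$, let $\Lambda_{i,t,w}=\exp(Z_{i,t-w+1}+\dots+Z_{i,t})$, and define
$$\Gamma_{i,t}=\sum_{w=1}^m\Lambda_{i,t,w}\,1(\Lambda_{i,t,w}\le e^b).$$
By (11) we can choose $m$ so that
$$g=E_0(\Gamma_{i,t})=\sum_{w=1}^m\operatorname{pr}(W_w\le b)\ge b/I-2.$$
Expanding the square, conditioning on the shorter window and changing measure gives
$$E_0(\Gamma_{i,t}^2)\le2\sum_{w\ge1}E\big[e^{W_w}\{(b-W_w)/I+C\}1(W_w\le b)\big]\le Ce^b=Cn/j. \tag{13}$$
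The second inequality holds because, by (11), the expected number of visits of $W$ to any unit interval is bounded.

Use a bar for averages over the $n$ unchanged streams. Let $f=V_t/(V_t+j-1)\le Q_t$, with $f=0$ if $V_t=0$. By the Cauchy–Schwarz inequality,
$$\overline{\Gamma\delta}\le f\,\overline\Gamma+(1-f)(V_t/n)^{1/2}\big(\overline{\Gamma^2}\big)^{1/2}\le gQ_t+|\overline\Gamma-g|+(j/n)^{1/2}\big(\overline{\Gamma^2}\big)^{1/2}.$$
By independence and (13), each of the last two terms has expectation at most $C$. Hence
$$E_0\big\{\overline{\Gamma(1-\delta)}\big\}\ge g\{1-E_0(Q_t)\}-C. \tag{14}$$

If stream $i$ changes just after time $t-w$, it is missed at time $t$ with probability $E_0\{\Lambda_{i,t,w}(1-\delta_{i,t})\}$. Average (14) over a long interval of times and regroup the terms by $t-w$. This shows that some stream and some arbitrarily late change time give at least $(1-q)g-C$ expected misses in the next $m$ periods.

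Place each new change after the preceding window has ended, so that the earlier counts are unaffected. The result follows from
$$\sum_{j=1}^k\log\frac{N-j+1}{j}=\log\binom Nk\ge k\log\frac Nk.\qquad∎$$

## Appendix 3

### Proof of Theorem 3

In both models, each stream tosses a fair coin conditionally on all past tosses.

*Part (i).* Alternate between two phases. In the first, all streams share one coin until it shows $a$ consecutive heads. This takes $2^{a+1}-2<2/q$ periods on average, and leaves every $p$-value at most $q$.

The second phase lasts $n$ periods and begins with all streams active. In each period a uniformly chosen half of the active streams get heads and stay active, while the other half get tails. Inactive streams toss independent coins. After $j$ periods, $N2^{-j}$ streams have $p$-values at most $q2^{-j}$. Thus $Q_t=1$ throughout the second phase, and the strong law gives the result.

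*Part (ii).* For the first $n$ periods, assign the $2^n$ possible sequences of tosses to the streams by a uniform random permutation. At every time $t\le n$, at most $N2^{-j}$ streams have a run of length at least $j$. So the uncharged algorithm gives no signal.

Group the streams by their run length $j$ at time $n$. Group $j<n$ has $N2^{-j-1}$ members, and group $n$ has one. From then on each group shares a coin, independently of the other groups.

Consider time $n+l$ with $l\le a$. Runs shorter than $l$ have $p$-values above $q$. At most $N2^{-j}$ streams have runs of length at least $l+j$, whereas a signal at that threshold needs $N2^{-j}2^{a-l}$ of them. Hence there is no signal for $l<a$. A signal for $l=a$ requires group $n$ to get $a$ heads, which has probability $q$.

For $l=a+1$, a signal occurs if any group $j<n$ gets $a+1$ heads. By independence, the first signal is at time $n+a+1$ with probability at least $(1-q)\{1-(1-q/2)^n\}$. Every signal in this model is false. ∎

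## Appendix 4

### Proof of Theorem 4

Fix $t$. Let $B$ be a Brownian motion with covariance $\Sigma$ such that $B(n\Delta^2)=\Delta(\varepsilon_t+\dots+\varepsilon_{t-n+1})$ for $n\le t$. Put
$$Y_j=\sup_{u\ge0}\{B_j(u)-u/2\},\qquad A(y)=e^yN^{-1}\#\{j:Y_j\ge y\}\quad(y\ge0).$$
Then $\operatorname{pr}(Y_j\ge y)=e^{-y}$, and $S_{j,t}\le Y_j$ on $H_{j,t}$. Taking $y=\log x_t$ shows that $Q_t\le\min(1,q\sup A)$. It suffices to prove that, uniformly in $N$ and $\Sigma$,
$$\operatorname{pr}(\sup A\ge\lambda)\le\{1+o(1)\}/\lambda\qquad(\lambda\to\infty). \tag{15}$$
The global null bound is (15) at $\lambda=1/q$. The general bound follows from $E(Q_t)\le q\int_0^{1/q}\operatorname{pr}(\sup A\ge\lambda)\,d\lambda$.

Fix $K,\gamma>0$. Let $y_0=\log\lambda\ge3$ and $\beta(y)=y^{0.2}$, and define
$$g(y)=K\min\{1,A(y)/\lambda\}^{\beta(y)},\qquad L(y)=\int_{y_0}^yg(z)\,dz,\qquad J=\int_{y_0}^\infty A(y)g(y)e^{-L(y)}\,dy.$$
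The weight $ge^{-L}$ is a smoothed version of the first level at which $A$ reaches $\lambda$.

Suppose that $A(y)\ge\lambda e^\gamma$ for some $y$. Then $y\ge y_0+\gamma$ and $A\ge\lambda$ on $[y-\gamma,y]$, so $L(\infty)\ge K\gamma$. Wherever $A<\lambda e^{-\gamma}$ we have $g\le Ke^{-\gamma\beta}$. On this event, therefore,
$$J\ge\lambda e^{-\gamma}\Big(1-e^{-K\gamma}-K\int_{y_0}^\infty e^{-\gamma\beta(y)}\,dy\Big).$$
We will show that $E(J)\le1+o(1)$ for fixed $K$. Markov's inequality then gives (15), on letting $\lambda\to\infty$, $K\to\infty$ and $\gamma\to0$ in that order.

By the definition of $A$,
$$E(J)=\frac1N\sum_i\int_{y_0}^\infty E\{g(y)e^{-L(y)}\mid Y_i\ge y\}\,dy. \tag{16}$$
Fix $i$. We couple the conditional distributions for all $y$. Let $\tilde B$ be a Brownian motion with covariance $\Sigma$, and put
$$\tau_y=\inf\{u:\tilde B_i(u)+u/2=y\},\qquad X_j^y(u)=\tilde B_j(u)-u/2+\Sigma_{ij}\min(u,\tau_y).$$
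By Girsanov's theorem, $(X_j^y)_j$ has the distribution of $\{B_j(u)-u/2\}_j$ given $Y_i\ge y$. A superscript $y$ will mark quantities computed from $X^y$.

For $z\ge y_0$, call $j$ *exceptional* if $X_j^0$ does at least one of the following:

* it reaches $z$ before time $z$;
* it reaches $z+z^{0.1}$;
* it is at or above $z$ at some time after $2z+z^{0.6}$.

Apply Ville's inequality to the martingale $\exp\{\theta X_j^0(u)+\theta(1-\theta)u/2\}$, with $\theta=3/2$, $1$ and $1-z^{-0.4}/8$ respectively. The three probabilities are at most
$$e^{-9z/8},\qquad e^{-z-z^{0.1}},\qquad e^{-z-z^{0.2}/64}.$$
Moreover,
$$\operatorname{pr}(\tau_z<2z-z^{0.6})\le\operatorname{pr}\Big\{\sup_{u\le2z}\tilde B_i(u)\ge z^{0.6}/2\Big\}\le e^{-z^{0.2}/16}.$$
Let $D(z)$ be $e^z/N$ times the number of exceptional streams, and put
$$\zeta(z)=K\,1(\tau_z<2z-z^{0.6})+K\beta(z)D(z)/\lambda.$$
These bounds give $\int_{y_0}^\infty E\{\zeta(z)\}\,dz=o(1)$, uniformly in $i$, $N$ and $\Sigma$.

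Put $\epsilon(z)=2z^{-0.3}$. Suppose that $\tau_z\ge2z-z^{0.6}$, that $j$ is not exceptional and that $Y_j^z\ge z$. We claim that
$$Y_j^y\ge z-\epsilon(z)\qquad\text{for all }y\ge z. \tag{17}$$
If $\Sigma_{ij}\ge0$, then $X_j^y\ge X_j^z$ and the claim is immediate.

If $\Sigma_{ij}<0$, let $\sigma$ be the first time at which $X_j^z$ reaches $z$. Since $X_j^0\ge X_j^z$ and $j$ is not exceptional, $z\le\sigma\le2z+z^{0.6}$. As $\tau_z\ge z$,
$$z+z^{0.1}>X_j^0(\sigma)\ge z+|\Sigma_{ij}|z,$$
and so $|\Sigma_{ij}|<z^{-0.9}$. Hence $X_j^y(\sigma)\ge z-|\Sigma_{ij}|(\sigma-\tau_z)^+\ge z-\epsilon(z)$, which proves (17).

Thus $A^y\{z-\epsilon(z)\}\ge e^{-\epsilon(z)}\{A^z(z)-D(z)\}$ whenever $\tau_z\ge2z-z^{0.6}$. The exponent $\beta$ is increasing, and $v\mapsto\min(1,v^+)^{\beta(z)}$ is Lipschitz with constant $\beta(z)$. Also $\beta(z)\epsilon(z)=2z^{-0.1}$. With $\alpha=\exp(-2y_0^{-0.1})$, we therefore have
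$$g^y\{z-\epsilon(z)\}\ge w(z):=\{\alpha g^z(z)-\zeta(z)\}^+\qquad(y\ge z\ge y_0).$$
This also holds when $\tau_z<2z-z^{0.6}$, since then $w(z)=0$.

The map $z\mapsto z-\epsilon(z)$ has derivative at least 1, and $g^y\le K$. Consequently
$$L^y(y)\ge\int_{y_0}^yw(z)\,dz-K\epsilon(y_0).$$
Using $\alpha g^y(y)\le w(y)+\zeta(y)$, we obtain
$$\alpha\int_{y_0}^\infty g^y(y)e^{-L^y(y)}\,dy\le e^{K\epsilon(y_0)}\int_{y_0}^\infty w(y)\exp\Big\{-\int_{y_0}^yw(z)\,dz\Big\}dy+\int_{y_0}^\infty\zeta(y)\,dy.$$
The first integral on the right is at most 1. Taking expectations and substituting in (16) gives $E(J)\le1+o(1)$. ∎
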